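# Lower bounds for computing stationary points of Nash-Cournot models involving nonconvex costs and joint constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting proximal point method of Quoc and Muu finds an $\varepsilon$-stationary point of a Nash-Cournot model with affine price and smooth nonconvex costs in $O(\varepsilon^{-2})$ iterations. We study how far this estimate can be improved when the firms may share known linear constraints. We count only evaluations, in each of which every firm reports one cost and one marginal cost. Among bounds independent of the number $n$ of firms, the order $\varepsilon^{-2}$ is optimal, even for randomized methods. On the other hand, $O(\varepsilon^{-1}\log 2n)$ evaluations always suffice. This second bound is optimal up to logarithmic factors, already for $O(\varepsilon^{-1})$ firms.

## 1. Introduction

In a Nash-Cournot model, several firms choose production levels, and the price falls with the total output. Economies of scale make the costs nonconvex, so one often looks for a stationary point rather than a global equilibrium. In applications such as electricity markets, the firms also face joint constraints [5].

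For an affine price, Quoc and Muu [13] proposed a splitting proximal point method whose error after $k$ iterations is $O(1/\sqrt k)$. They formulated the model on a product of intervals, but their analysis applies to any closed convex feasible set. Let $L$ be a Lipschitz constant of the marginal costs, let $\Delta$ bound the initial gap of the potential function, and put $T:=L\Delta/\varepsilon^2$. When the slope of the price is at most $L/n$, their method needs $O(T)$ iterations.

For general smooth functions the order $T$ is optimal, as shown by Carmon, Duchi, Hinder and Sidford [3]. Ou, Paudice and Wang [12] recently proved this, up to logarithms, in dimension six. Hamaguchi, Marumo and Takeda [8] obtained a deterministic $\Omega(\varepsilon^{-2})$ bound for quadratic functions on a known polytope. These constructions hide the interaction between the variables. In a Cournot model that interaction is known, and the unknown part is a sum of univariate functions. Quadratic costs, for instance, are identified by two evaluations. In one variable, Chewi, Bubeck and Salim [4] proved an $\Omega(T)$ bound for deterministic methods using derivatives only, but also showed that $O(\log T)$ evaluations suffice when values are available. Thus these results do not determine the complexity of the Cournot model.

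This paper proves three estimates for models with a known feasible set, when costs and marginal costs can be evaluated and all other computation is free.

- For every closed convex feasible set, $O(\min\{T,\sqrt T\log 2n\})$ evaluations suffice.
- On a suitable polytope with $n\le\sqrt T$ firms, every randomized method needs $\Omega(\sqrt T/\log^{15}T)$ evaluations.
- On a suitable polytope with $n\le\exp(T^4)$ firms, every randomized method needs $\Omega(T)$ evaluations.

Hence the rate $1/\sqrt k$ is the best one that does not depend on $n$. At the price of a factor $\log 2n$ it improves to $1/k$, and this exponent is again the best possible. The lower bounds are our main results. They use joint constraints, and we do not claim them for products of intervals.

Several ideas are borrowed. The upper bound combines classical piecewise linear interpolation with Ekeland's perturbation [6], applied recursively in the spirit of [1] and of the trapping methods of [2, 9]. The lower bounds use chains of smooth gates as in [3], secret sharing by error-correcting codes as in [10], and dependencies at geometrically increasing distances, suggested by [7].

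Section 2 describes the model, and Section 3 proves the upper bound. Section 4 studies a combinatorial search problem, which Section 5 turns into a smooth one. The last section embeds it in a Cournot market and proves the lower bounds.

## 2. Problem formulation and cost evaluations

Firm $i$ chooses $x_i$ in a closed interval $C_i$ and earns
$$f_i(x):=x_i(\alpha_0-\beta\sigma)-h_i(x_i),\qquad \sigma:=\sum_{i=1}^n x_i,\quad \beta>0 .$$
The vector $x$ must lie in a closed convex set $C\subseteq C_1\times\dots\times C_n$. Define
$$\gamma(x):=g(x)+h(x),\qquad g(x):=\frac\beta2\left(\sigma^2+\|x\|^2\right)-\alpha_0\sigma,\qquad h(x):=\sum_{i=1}^n h_i(x_i).$$
Then $\partial\gamma/\partial x_i=-\partial f_i/\partial x_i$. Up to the sign convention for $h$, this is the potential function of [13].

**Definition 2.1** ([13])**.** A point $x\in C$ is *$\varepsilon$-stationary* if $\nabla\gamma(x)^T(y-x)\ge-\varepsilon\|y-x\|$ for all $y\in C$.

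We assume that, for a given $x^0\in C$,
$$\text{each } h_i' \text{ is } L\text{-Lipschitz on } C_i,\qquad \gamma(x^0)-\inf_C\gamma\le\Delta. \tag{2.1}$$
A method knows all the data except the costs. One *evaluation* at $x\in C_1\times\dots\times C_n$ returns the $2n$ numbers $h_i(x_i)$ and $h_i'(x_i)$. The point $x$ need not satisfy the joint constraints.

For $x\in C$, one evaluation gives the proximal step
$$x^+:=\arg\min\Big\{g(y)+\nabla h(x)^Ty+\frac L2\|y-x\|^2 \;\Big|\; y\in C\Big\}. \tag{2.2}$$
This is the variant of the step in [13] that keeps the whole quadratic part (see [11]). The optimality condition shows that $x^+$ is $2L\|x^+-x\|$-stationary, and strong convexity gives $\gamma(x^+)\le\gamma(x)-\frac L2\|x^+-x\|^2$. Thus, for $T\ge1$, repeating (2.2) yields an $\varepsilon$-stationary point in $O(T)$ evaluations.

## 3. An interpolation algorithm and its complexity

Since $h$ is separable, it can be learned on a whole ball at a cost that hardly depends on $n$.

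**Lemma 3.1.** *Let $\bar x\in C$, $R>0$ and $0<\theta\le1$. From $O(\theta^{-1}\log 2n)$ evaluations one can build a continuous function $\hat h$ such that $|h(x)-\hat h(x)|\le L\theta^2R^2/4$ for all $x\in C$ with $\|x-\bar x\|\le R$.*

*Proof.* Put $t_0:=0$ and $t_{m+1}:=t_m+\theta\max\{t_m,R/\sqrt n\}$, stopping once $t_m\ge R$. This gives $O(\theta^{-1}\log 2n)$ numbers. Evaluate at the projections of $\bar x\pm t_m(1,\dots,1)^T$ onto $C_1\times\dots\times C_n$, and interpolate each $h_i$ linearly.

The coordinate $x_i$ lies in a cell of length $\ell_i\le\theta\max\{|x_i-\bar x_i|,R/\sqrt n\}$, on which the error is at most $L\ell_i^2/8$. Finally, $\sum_i\ell_i^2\le2\theta^2R^2$. ∎

Let $\Delta_k:=16^{-k}\Delta$, $\varepsilon_k:=2^{-k}\varepsilon/8$ and $R_k:=\Delta_k/\varepsilon_k$. Given $x^0,\dots,x^k$, define
$$\gamma_k(x):=\gamma(x)+\sum_{i=0}^k\varepsilon_i\|x-x^i\|,\qquad \gamma_{-1}:=\gamma .$$

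---

**Algorithm 1** (The interpolation algorithm)

**Initialization:** Start from $x^0$ with $k:=0$.

**Iteration $k$:**

*Step 1:* If $R_k\le\varepsilon/(12L)$, return $(x^k)^+$.

*Step 2:* Build $\hat h$ by Lemma 3.1 with $\bar x=x^k$, $R=R_k$ and $\theta=\theta_k:=\min\{1,\varepsilon_k/\sqrt{8L\Delta_k}\}$.

*Step 3:* Replace $h$ by $\hat h$ in $\gamma_k$. Let $x^{k+1}$ be a global minimizer of the resulting function on $\{x\in C \mid \|x-x^k\|\le R_k\}$.

---

**Theorem 3.1.** *Suppose that (2.1) holds and $T\ge1$. Then Algorithm 1 returns an $\varepsilon$-stationary point after $O(\sqrt T\log 2n)$ evaluations.*

*Proof.* We show by induction that $\gamma_{k-1}(x^k)\le\inf_C\gamma_{k-1}+\Delta_k$. For $k=0$ this is (2.1). If it holds for $k$, then $\gamma_k(x)>\gamma_k(x^k)$ whenever $x\in C$ and $\|x-x^k\|>R_k$. Hence $\gamma_k$ has a minimizer $\bar x$ on $C$ with $\|\bar x-x^k\|\le R_k$. The error in Step 2 is at most $\Delta_{k+1}/2$, which proves the claim for $k+1$.

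Now let $k$ be the last iteration, and write $x:=x^k$. Since $\sum_i\varepsilon_i\le\varepsilon/4$, the set $\nabla\gamma(\bar x)+N_C(\bar x)$ contains a vector $v$ with $\|v\|\le\varepsilon/4$, where $N_C$ is the outward normal cone. The proximal mapping of $g/L$ on $C$ sends $\bar x-(\nabla h(\bar x)-v)/L$ to $\bar x$, and $x-\nabla h(x)/L$ to $x^+$. It is nonexpansive, so $\|x^+-\bar x\|\le2R_k+\varepsilon/(4L)$. Therefore
$$2L\|x^+-x\|\le6LR_k+\varepsilon/2\le\varepsilon .$$

There are $O(\log 2T)$ iterations, and $\theta_k^{-1}=O(1+2^{-k}\sqrt T)$. Summing the costs from Lemma 3.1 completes the proof. ∎

## 4. Chains of records and their properties

The hard costs will contain narrow wells at unknown locations. Each well stores a sign, and the signs of earlier wells encode the locations of later ones. We first describe this structure combinatorially.

Let $\lambda\ge1$ be an integer, and put
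$$\rho:=1/(K\lambda),\qquad q:=(K\lambda)^3 .$$
Here $K$ is a sufficiently large absolute integer. Constants in $O(\cdot)$ do not depend on $K$ until the last step of the proof of Theorem 6.2.

There are $S$ disjoint *chains*. A chain is a sequence of $M$ disjoint finite sets called *stages*, whose elements are *records*. For each *level* $l=0,\dots,\lambda-1$, every chain is cut into *blocks* of
$$b_l:=\max\{1,q^{l-2}\}$$
consecutive stages. Put $b:=b_{\lambda-1}$. Two consecutive blocks of one level in one chain form a *message* $e$. The records of the first block are its *source* $A_e$, and those of the second are its *target* $B_e$.

Each record $j$ has a *label* $d_{jl}$ at each level. Its labels determine its *location*, which consists of a *site* $\iota_j$ and a positive integer $a_j$. We use two designs.

**Design A.** Let $\lambda\ge3$, $S:=1$ and $M:=q^{\lambda-2}$. Each stage has $q^2$ records, and each record has its own fixed site. Labels lie in $\{0,\dots,q-1\}$, and $a_j:=1+\sum_l q^ld_{jl}$.

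**Design B.** Let $\lambda:=1$, $M\ge3$, $S:=q^4M$ and $\Gamma:=q^{20}M^2$. Number the stages $1,\dots,SM$, one chain after another. Stage $i$ has $\Gamma^{2(SM+1-i)}$ records. All stages share the same $P:=\Gamma^{2SM}q^{\Gamma^2}$ sites. For each stage $J$, split the sites into $|J|$ equal parts, one for each record. The label of $j$ lies in $\{0,\dots,P/|J|-1\}$ and selects $\iota_j$ in its part. Here $a_j:=1$.

Let $\Sigma_e$ be the label alphabet of the target of $e$. In Design B we have $|A_e|=\Gamma^2|B_e|\ge\Gamma^4$ and $q^{\Gamma^2}\le|\Sigma_e|\le q^{2\Gamma^2}$. Hence, dropping the index $e$, both designs satisfy
$$q^2\le|B|\le|A|,\qquad q^{|A|}\le|\Sigma|^{|B|}\le q^{2|A|},\qquad |\Sigma|\le q^{2\sqrt{|A|}}. \tag{4.1}$$
A *word* for $e$ is a pair $(s,d)\in\{-1,1\}^{A}\times\Sigma^{B}$.

**Lemma 4.1.** *Each message has a list of $Z:=\lceil\exp(|A|/\sqrt q)\rceil$ words with the following properties.*

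*a) Any two entries $(s,d)$ and $(s',d')$ satisfy $s^Ts'\le|A|/4$.*

*b) Their label vectors $d$ and $d'$ agree in at most $\rho|B|$ coordinates.*

*c) For every product subset of $\{-1,1\}^A\times\Sigma^B$, the fraction of entries lying in it differs from its uniform measure by at most $Z^{-1/3}$.*

*Proof.* Draw the entries independently and uniformly. By Hoeffding's inequality, a pair violates a) with probability at most $\exp(-|A|/32)$. By (4.1), it violates b) with probability at most
$$\binom{|B|}{\rho|B|}|\Sigma|^{-\rho|B|}\le\Big(\frac{3}{\rho q}\Big)^{\rho|A|}\le\exp(-q^{-1/3}|A|).$$
Both bounds are below $Z^{-2}/4$.

A given product set violates c) with probability at most $2\exp(-2Z^{1/3})$. There are at most $2^{2|A|+|B||\Sigma|}$ such sets, and (4.1) gives $Z^{1/3}\ge\exp(|A|^{3/4}/3)\ge2|A|+|B||\Sigma|$. A union bound completes the proof. ∎

These lists are fixed and public. The *secret* consists of one *true word* from each list, chosen independently and uniformly. The true word of a message of level $l$ gives a *sign* $s_{jl}$ to each $j\in A_e$ and the label $d_{jl}$ to each $j\in B_e$. At each level, records in the first block of a chain have label $0$, and records in the last block have no sign.

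Consider the following game on one chain. A *probe* is a guess of all the labels of one record, and a *hit* is a correct guess. To *open* a record is to reveal its labels and signs. Round $t=1,\dots,M-1$ has three parts.

1. The player submits a list of probes.
2. The referee goes through the list and opens each unopened record beyond stage $t$ that is hit. Such records are called *early*.
3. The referee opens all of stage $t$.

In Design A, the player may make at most $4\lambda$ probes per record in each round. In Design B, it may make at most $P/(2q^3)$ probes in total. The player *wins*, and the game stops, as soon as some stage $J$ has more than $|J|/q$ early records.

**Lemma 4.2.** *Every player wins with probability at most $1/(4S)$.*

*Proof.* We may assume that the player is deterministic. Fix a stage $J$ with position $\nu\ge2$ in the chain. The *level of a round* $t<\nu$ is the largest $l$ such that $2b_l\le\nu-t+1$. Let $N_l$ be the number of possible tuples $(d_{j0},\dots,d_{jl})$ for $j\in J$.

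In Design A, a probe on $j\in J$ is called *$l$-selected* if it is made in a round of level $l$. Only levels $l\ge2$ occur. Each has at most $2qb_l$ rounds, and $N_l=q^3b_l$.

In Design B, the first $N_0/q^2$ probes on $j$ before round $\nu$ are called *$0$-selected*. Since $N_0=P/|J|$, at most $|J|/(2q)$ records of $J$ receive more probes than this.

In both designs, a record receives at most $8\lambda N_l/q^2$ probes that are $l$-selected. Put $m:=\lceil|J|/(2q\lambda)\rceil$. A win at $J$ implies, for some $l$, the event $\mathcal E_l$ that at least $m$ records of $J$ are opened early by $l$-selected probes.

Fix $l$, and let $t$ be the last round of level $l$. To decide $\mathcal E_l$, we may stop the game just before the referee opens stage $t$. Since $\nu\ge2b_l$, there are messages $e_0,\dots,e_l$ of levels $0,\dots,l$ whose targets contain $J$. Their sources begin no earlier than stage $\nu-2b_l+1\ge t$. Thus every opened record in these sources and targets is early. In particular, at most a fraction $2/q$ of each source and target is opened.

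*Passing to independent labels.* Replace the true words of $e_0,\dots,e_l$, one at a time, by independent uniform words. Consider one replacement, with all other words fixed. The stopped game is then a decision tree that reads signs and asks whether a label equals a given value. It asks such a question only for an unopened record whose other labels were guessed correctly, and it need not repeat a question. Hence it asks at most $|B||\Sigma|$ questions, receives at most $2|B|/q$ positive answers, and reads at most $2|A|/q$ signs.

A leaf is determined by the positions of the positive answers and by the signs read. By (4.1), the number of leaves is at most
$$2^{2|A|/q}(3q|\Sigma|)^{2|B|/q}\le q^{8|A|/q}.$$
Each leaf is a product set. By Lemma 4.1 c), the replacement changes the probability of $\mathcal E_l$ by at most $q^{8|A|/q}Z^{-1/3}\le\exp(-|J|/q)$.

*The independent case.* Now the tuples $(d_{j0},\dots,d_{jl})$, $j\in J$, are uniform and independent of each other and of all remaining data. Fix $m$ records of $J$, an index $k_j\le8\lambda N_l/q^2$ for each, and all data except their $m$ tuples.

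At most one value of these tuples makes each chosen record $j$ open at its $k_j$-th $l$-selected probe. Indeed, this requirement determines the play by induction, since each prescribed hit identifies the labels that are then revealed. A union bound shows that $\mathcal E_l$ now has probability at most
$$\binom{|J|}{m}\Big(\frac{8\lambda}{q^2}\Big)^m\le\Big(\frac{48\lambda^2}{q}\Big)^m\le\exp(-m).$$

Summing over $J$ and $l$ bounds the probability of winning by
$$M\lambda(\lambda+1)\exp\Big(-\frac{\min_J|J|}{2q\lambda}\Big).$$
In Design A, the exponent is $-K^3\lambda^2/2$, while $\log M\le3\lambda\log(K\lambda)$. In Design B, $|J|\ge q^{40}M^4$. In both cases the bound is at most $1/(4S)$. ∎

## 5. Control mapping and its properties

Each site $\iota$ carries $4\lambda$ coordinates, indexed by $(\iota,l,s,o)$, where $l$ is a level, $s=\pm1$ and $o\in\{0,1\}$. Let $\mathcal X$ be the Euclidean space with these coordinates. Fix a smooth function $\zeta$ with compact support in $(-2,2)$ such that $\zeta(t)=t$ on $[0,1]$.

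For a stage $J$, put $w_J:=|J|^{-1/2}$. Its *wells* are given by the function
$$W^J(x):=-w_J^2\sum_{j\in J}\sum_l\Big[\zeta\Big(\frac{x_{\iota_j,l,s_{jl},1}}{w_J}-5a_j\Big)-\zeta\Big(\frac{x_{\iota_j,l,s_{jl},0}}{w_J}-5a_j\Big)\Big] \tag{5.1}$$
on $\mathcal X$. Here and below, a sum involving $s_{jl}$ runs over the signs that exist.

The function $W^J$ is $O(\sqrt\lambda)$-Lipschitz, hence $(q-1)$-Lipschitz. Terms of $\sum_JW^J$ that involve the same coordinate have disjoint supports. Thus $\sum_JW^J$ is separable, with second derivatives bounded by $\max|\zeta''|$.

We next define a public mapping that turns a guess of the signs into points of $\mathcal X$. A *control* $u$ has one entry $u_{jl}\in[-1,1]$ for each sign $s_{jl}$. Missing entries are read as zero. Let $\mathcal U$ be the cube of controls, and put
$$|u|^2:=\sum_Jw_J^2\sum_{j\in J}\sum_l u_{jl}^2,\qquad \kappa:=q^4\sqrt b .$$

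For a message $e$ of level $l$, write $u_e:=(u_{jl})_{j\in A_e}$. The *correlation* of a listed word $(s,d)$ is $s^Tu_e/|A_e|$. Let $r_e(u)$ be the largest correlation. The first word attaining it is the *decoded word*, and its labels are denoted by $\hat d_{jl}$. By Lemma 4.1 a), two correlations sum to at most $\|s+s'\|_1/|A_e|\le5/4$. Hence the decoded word is locally constant wherever $r_e>5/8$.

Fix a smooth nondecreasing function $\vartheta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. If $e$ is the message of level $l$ whose target contains $J$, put
$$\chi_{Jl}:=\vartheta(10r_e-7),\qquad \psi_{Jl}:=\vartheta(10r_e-8).$$
In a first block, put $\chi_{Jl}=\psi_{Jl}:=1$ and $\hat d_{jl}:=0$. The *gate* of $J$ is $G_J:=\prod_l\psi_{Jl}$.

For $j\in J$, let $\hat\iota_j$ be the site given by its decoded labels, and let
$$\hat a_j:=1+\sum_lq^l\chi_{Jl}\hat d_{jl}\quad\text{(Design A)},\qquad \hat a_j:=\chi_{J0}\quad\text{(Design B)}.$$
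The *control mapping* is $X(u):=(X^J(u))_J$, where $X^J(u)\in\mathcal X$ has the entries
$$X^J_{\hat\iota_j,l,s,o}(u):=w_J\Big(5\hat a_j+o\,G_J\,\frac{1+su_{jl}}2\Big),\qquad j\in J, \tag{5.2}$$
and all other entries zero. It is smooth, because a decoded word has no effect where $r_e\le0.7$.

Call a record *matched* if all its decoded labels are true. Then
$$\Phi(u):=\sum_JW^J(X^J(u))=-\sum_JG_Jw_J^2\sum_{\text{matched }j\in J}\ \sum_l\frac{1+s_{jl}u_{jl}}2. \tag{5.3}$$
Indeed, if $G_J=0$, the two terms in each bracket of (5.1) cancel. If $G_J>0$, then $\chi_{Jl}=1$ for all $l$, so $\hat a_j$ is an integer. The bracket then equals $G_J(1+s_{jl}u_{jl})/2$ for a matched record and zero otherwise. In particular, $-\lambda SM\le\Phi\le0$.

**Lemma 5.1.** *The function*
$$V(u,y):=q\sum_J\|y^J-X^J(u)\|+\frac{\kappa^2}2|u|^2$$
*is jointly convex in $u\in\mathcal U$ and $y=(y^J)_J$, where $y^J\in\mathcal X$.*

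*Proof.* Let dots denote derivatives in a direction $v$ of the controls. Write $v_e$ and $v_J$ for the restrictions of $v$ to a message and to a stage. By the Cauchy–Schwarz inequality, each correlation of a message $e$ of level $l$ changes at rate at most $|v_e|/\sqrt{b_l}$.

Let $\varrho_J^2$ be the sum of $|v_e|^2/b_l$ over the messages whose target contains $J$. A target of level $l$ has $b_l$ stages, so $\sum_J\varrho_J^2=|v|^2$. For $j\in J$ we have
$$\ddot{\hat a}_j=O(q^3b\,\varrho_J^2),\qquad \dot G_J=O(\sqrt\lambda\,\varrho_J),\qquad \ddot G_J=O(\lambda\varrho_J^2).$$
Thus each of the $4\lambda|J|$ entries in (5.2) has second derivative $O\big(w_J(q^3b\varrho_J^2+\sqrt\lambda\varrho_J|v_{jl}|)\big)$. It follows that
$$\|\ddot X^J\|=O\big(\sqrt\lambda\, q^3b\,(\varrho_J^2+|v_J|^2)\big),\qquad\text{and so}\qquad q\sum_J\|\ddot X^J\|\le\kappa^2|v|^2 .$$
For any unit vectors $\xi^J$, the function $q\sum_J(\xi^J)^T(y^J-X^J(u))+\kappa^2|u|^2/2$ is therefore convex. The supremum of these functions is $V$. ∎

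A chain is *solved* at $u$ if all its decoded words are true.

**Lemma 5.2.** *If a chain is not solved at $u\in\mathcal U$, there is a direction $v$ supported on that chain such that $u+v\in\mathcal U$, $|v|\le2$ and, for $0\le\tau\le1$,*
$$\Phi(u+\tau v)\le\Phi(u)-\tau/40,\qquad \|X(u+\tau v)-X(u)\|\le\kappa\tau .$$

*Proof.* Put $\omega_{Jl}:=w_J^2\sum_{j\in J}(1-s_{jl}u_{jl})\in[0,2]$. If $\omega_{Jl}\le0.1$ throughout a source of level $l$, the true word has correlation at least $0.9$ and is decoded. Hence the chain has a first stage $J$ with $\omega:=\omega_{Jl}>0.1$ for some $l$. Put $v_{jl}:=s_{jl}-u_{jl}$ for $j\in J$ and this $l$, and let all other entries of $v$ be zero.

Messages whose target contains $J$ have their sources before $J$. Along the whole segment, therefore, $G_J=1$ and all records of $J$ are matched. The term of $J$ in (5.3) decreases at rate $\omega/2$.

The only other terms that change belong to $B_e$, where $e$ is the message of level $l$ whose source contains $J$. Every correlation of $e$ changes at rate at most $\omega/b_l$, and the true one increases. Where $r_e\le0.7$, the terms of $B_e$ vanish locally. Elsewhere the decoded word is locally constant, and there are two cases.

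- If it is true, the gates in $B_e$ do not decrease, so these terms do not increase.
- If it is false, Lemma 4.1 b) shows that at most a fraction $\rho$ of $B_e$ is matched. These terms then change at rate $O(\lambda\rho b_l\cdot\omega/b_l)=O(\omega/K)$, which is at most $\omega/4$.

Thus $\Phi$ decreases at rate at least $\omega/4\ge1/40$.

Finally, $X^J$ moves at speed at most $1$. For each of the $b_l$ stages $J'$ in $B_e$, the entries in (5.2) move at speed $O(w_{J'}q^3)$, because $q^{l+1}\le q^3b_l$. The total speed is $O(q^3\sqrt{\lambda b_l})$, which is at most $\kappa$. ∎

## 6. A family of hard models and its complexity

We now place the public mapping $X$ in the constraints and the secret wells in the costs. Put
$$H:=24\lambda q^3b,\qquad \tau:=\frac1{\sqrt q\,\kappa^2},\qquad \delta:=\kappa^2\tau^2=\frac{\tau}{\sqrt q},$$
$$Y_J:=\{y\in\mathcal X \mid \|y\|_\infty\le Hw_J,\ \|y\|_1\le H/w_J\}.$$
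In Design A, we also require $y$ to vanish outside the sites of $J$, and we omit those coordinates. In both designs $X^J(u)\in Y_J$.

Different stages hardly interact. For $y^J,\bar y^J\in Y_J$, $x=\sum_Jy^J$ and $\bar x=\sum_J\bar y^J$, we have
$$\Big|\sum_JW^J(x)-\sum_JW^J(y^J)\Big|\le S\delta,\qquad \|x-\bar x\|^2\le\sum_J\|y^J-\bar y^J\|^2+S\delta. \tag{6.1}$$
In Design A this is clear, since the sites are disjoint. In Design B, take $J\ne J'$ and put $\theta:=\min\{w_J/w_{J'},w_{J'}/w_J\}$. Inner products between $Y_J$ and $Y_{J'}$ are at most $H^2\theta$ in absolute value. Adding $y^{J'}$ to the argument of $W^J$ changes its value by
$$O\big(w_J\min\{\|y^{J'}\|_1,\ |J|\,\|y^{J'}\|_\infty\}\big)=O(H\theta).$$
The numbers $w_J$ form a geometric sequence with ratio $\Gamma$. Both errors therefore sum to $O(SMH^2/\Gamma)$, which is at most $Sq^{-9}=S\delta$.

By Lemma 5.1 and compactness, there is a maximum $\hat V$ of finitely many affine functions with $|\hat V-V|\le\delta$ on $\mathcal U\times\prod_JY_J$. Choose $\Lambda>0$ with $\max\hat V-\min\hat V\le\Lambda\tau$ on this set. Let $D$ be the polytope of all $\xi=(x,y,\tilde u,z)$ satisfying
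$$u\in\mathcal U,\quad \tilde u_{jl}=\kappa w_Ju_{jl}\ (j\in J),\quad y^J\in Y_J,\quad x=\sum_Jy^J,\quad \hat V(u,y)\le\Lambda z\le\max\hat V .$$
Let $\xi^0$ be its point with $u=0$, $y=X(0)$ and minimal $z$. Neither $D$ nor $\xi^0$ depends on the secret. Define
$$F(\xi):=\sum_JW^J(x)-\frac12\|\tilde u\|^2+\Lambda z .$$
Then $F(\xi)=\sum_iF_i(\xi_i)$, where $|F_i''|\le L_0:=\max\{1,\max|\zeta''|\}$.

**Proposition 6.1.** *We have $F(\xi^0)-\min_DF\le\Delta_0:=2\lambda SM$. Moreover, let $\varepsilon_0:=c_0\sqrt S/\kappa$, where $c_0>0$ is a small absolute constant. At every $\varepsilon_0$-stationary point of $F$ on $D$, more than $S/2$ chains are solved.*

*Proof.* Put
$$E(u,y):=\sum_J\big[W^J(y^J)+q\|y^J-X^J(u)\|\big].$$
By (6.1), $F\ge E-2S\delta$ on $D$, and $F\le E+2S\delta$ when $z$ is minimal. Since $W^J$ is $(q-1)$-Lipschitz, each bracket is at least $W^J(X^J(u))$. The first claim now follows from $-\lambda SM\le\Phi\le0$.

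Suppose that at least $S/2$ chains are unsolved at $\xi\in D$. The function $E$ is a sum over chains in disjoint variables. Change each unsolved chain as follows, where $\ell:=\sum_J\|y^J-X^J(u)\|$ is summed over its stages.

- If $\ell\ge\tau$, move each $y^J$ a fraction $\tau/\ell$ of the way to $X^J(u)$. This lowers $E$ by at least $q\tau-(q-1)\tau=\tau$.
- If $\ell<\tau$, take $v$ from Lemma 5.2. Replace $u$ by $u+\tau v$ and each $y^J$ by $X^J(u+\tau v)$. This lowers $E$ by at least $\tau/40$.

In either case, the variables $\tilde u$ and $y$ of the chain move by $O(\kappa\tau)$. Update $x$ and take $z$ minimal. This gives a point $\xi+d\in D$, and $\|d\|^2=O(S\delta)$ by (6.1). Hence
$$\nabla F(\xi)^Td\le F(\xi+d)-F(\xi)+\frac{L_0}2\|d\|^2\le-\frac{S\tau}{80}+O(S\delta)\le-\frac{S\tau}{100}.$$
Since $\|d\|=O(\sqrt S\kappa\tau)$, the point $\xi$ is not $\varepsilon_0$-stationary. ∎

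We can now prove the main result.

**Theorem 6.2.** *There are absolute constants $c,T_0>0$ with the following property. Let $T=L\Delta/\varepsilon^2\ge T_0$ and $0<\beta\le L/2$. In each of the cases*

*a) $n\le\sqrt T$ and $N=c\sqrt T/\log^{15}T$,*

*b) $n\le\exp(T^4)$ and $N=cT$,*

*there is a market with such a number $n$ of firms, depending only on $T$, and a polytope $C$ as feasible set, together with a finite family of smooth increasing costs satisfying (2.1). For every randomized method making at most $N$ evaluations, there is a member of the family on which it returns an $\varepsilon$-stationary point with probability at most $1/4$.*

*If $\beta=L/2$, all costs are concave, and each profit is concave in the firm's own output.*

*Proof.* *The separable problem.* Consider a method that makes at most $M-2$ evaluations of the functions $F_i$, and choose the secret at random.

In an evaluation, suppose that a coordinate of $x$ at site $\iota$ lies in $\big((5a-2)w_J,(5a+2)w_J\big)$, where $(\iota,a)$ is a possible location of a record $j\in J$. We regard this as a probe on $j$. Each coordinate gives at most one probe. By (5.1), the answer to the evaluation is determined by the labels and signs of the records that are hit.

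For each chain, define a player of the game in Section 4. It is given the independent secrets of the other chains and simulates the method, one evaluation per round. In round $M-1$, it probes every record of stage $M$ with the labels decoded from the output.

In Design A, this player respects the limit on probes. In Design B, it gives up rather than let the method exceed $P/(4q^3)$ probes on its chain. The last round adds at most $P/(4q^3)$ probes, so the limit is again respected. The method makes at most $4PM$ probes in total, so at most $16q^3M\le S/2$ players give up.

If the output is $\varepsilon_0$-stationary, Proposition 6.1 gives a solved chain whose player does not give up. This player wins by round $M-1$. By Lemma 4.2 and a union bound over the chains, this has probability at most $1/4$. The same bound therefore holds for some fixed secret.

*The market.* Let $m$ be the number of coordinates of $\xi$, and put $n:=2m$, $\mu:=L/(2L_0)$ and $\eta:=\sqrt{\Delta/(\mu\Delta_0)}$. Let $C$ be the image of $D$ under
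$$x_i=R+\eta\xi_i,\qquad x_{m+i}=R-\eta\xi_i\qquad(i=1,\dots,m),$$
where $R$ is so large that all outputs lie in $C_i:=[0,2R]$. Define
$$h_{m+i}(t):=\alpha_0t-\frac\beta2t^2,\qquad h_i(t):=h_{m+i}(t)+\mu\eta^2F_i\Big(\frac{t-R}\eta\Big).$$
Choose $\alpha_0$ so large that the price is positive and all costs are increasing, for every secret. All second derivatives of the costs lie in $[-\beta-L/2,\,-\beta+L/2]$. This gives the Lipschitz condition and the claims for $\beta=L/2$.

The total output is constant on $C$, so $\gamma=\mu\eta^2F+\text{const}$ there. Hence (2.1) holds with $x^0$ the image of $\xi^0$. An evaluation of the costs is simulated by one evaluation of the $F_i$. An $\varepsilon$-stationary point of the market gives a $\sqrt2\,\varepsilon/(\mu\eta)$-stationary point of $F$. The first part of the proof therefore applies whenever
$$T\ge4L_0\Delta_0/\varepsilon_0^2. \tag{6.2}$$
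The right-hand side is $O(\lambda q^8Mb)$.

*The parameters.* For a), use Design A, where $b=M/q$. Condition (6.2) holds if $T\ge q^8M^2=q^{2\lambda+4}$. Take the largest $\lambda$ with this property. Then $n=O(\lambda q^2M)$, which is at most $q^4M\le\sqrt T$.

Increasing $\lambda$ by one multiplies $q$ by $(1+1/\lambda)^3$. Maximality thus gives $T=O(q^{2\lambda+6})=O(q^{10}M^2)$. Since $\lambda\le\log T$, we obtain $M=\Omega(\sqrt T/\log^{15}T)$.

For b), use Design B, where $q=K^3$ is an absolute constant and $b=1$. Put $M:=\lfloor T/q^{11}\rfloor$. Then (6.2) holds and $M=\Omega(T)$. Finally, $n=O(SMP)$, so $\log n\le3\Gamma^2\log q\le T^4$. ∎

**Remark 6.1.** Since $n$ depends only on $T$, we may take $\beta=L/n$ in part b). The method of [13] then needs $O(T)$ evaluations, so it is optimal up to a constant factor on this family. By Theorem 3.1, any family requiring $\Omega(T)$ evaluations must have $\log n=\Omega(\sqrt T)$. An exponentially large number of firms is therefore unavoidable in b).

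**Remark 6.2.** Adding firms with fixed output preserves a lower bound. Thus, for $\sqrt T\le n\le T^{O(1)}$, the worst-case number of evaluations over all convex feasible sets is $\sqrt T$ up to powers of $\log T$, for deterministic and randomized methods alike.

**Remark 6.3.** Our estimates concern evaluations only. Step 3 of Algorithm 1 is a global minimization of a known function, and we do not bound the number of inequalities defining the polytopes in Theorem 6.2. When $C$ is a product of intervals, Theorem 3.1 applies, but we have not proved a matching lower bound.
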